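# When Low-$h$ Tie-Breaking Dominates on the Final Plateau of A\*

Claude

*Autonomous unpublished manuscript*

## Abstract

Fukunaga (2026) showed that nine standard A\* tie-breaking strategies are pairwise incomparable under general positive costs, and proved low-$h$ optimal where the heuristic is exact. We ask what can be guaranteed with no accuracy assumption, for a consistent heuristic that is positive at non-goals.

With unit costs, and provided that a state whose $g$-value improves rejoins the back of the queue, low-$h$ with FIFO expands a subset of the states expanded by FIFO, which expands a subset of those expanded by high-$h$ with FIFO. This chain gives all dominance relations among the nine strategies. None remains if improved states keep their timestamps.

Next, consider a distribution over unit-cost instances in which exchanging the successors of two equal-$h$ final-plateau states changes probabilities by a factor of at most $\kappa$. In expectation, every low-$h$ strategy makes at most $\kappa$ times as many avoidable expansions as any admissible forward-search algorithm, and this factor is tight. For $\kappa=1$, low-$h$ is also stochastically minimal among online tie-breakers.

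Finally, for arbitrary positive costs and the same requeuing rule, any consistent lower bound on the number of remaining steps yields a tie-breaker that is never worse than FIFO and is optimal among equally informed algorithms that return FIFO's path.

## 1 Introduction

A\* repeatedly expands an open state of minimum $f=g+h$ (Hart et al., 1968). With a consistent heuristic, it must expand every state whose $f$-value is below the optimal cost $C^*$. Its remaining work lies on the final plateau $f=C^*$ and depends on tie-breaking. The customary advice is to prefer small $h$.

Asai and Fukunaga (2016, 2017) tested this advice experimentally, and Corrêa et al. (2018) showed that it need not minimize expansions. Fukunaga (2026) compared the nine strategies that combine low-$h$, high-$h$, or no heuristic criterion with FIFO, LIFO, or random selection. Each of them beats each of the others on some positive-cost instance. For unit costs, that paper proves low-$h$ minimal and high-$h$ maximal, assuming exact heuristic values on the relevant part of the plateau.

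Exactness removes the dead ends that make tie-breaking difficult. We therefore ask whether low-$h$ has a provable advantage on plateaus that contain arbitrarily many dead ends. We give three results, all for consistent heuristics that are positive at non-goals.

The first is a dominance theorem for unit costs. If an improved state receives a new timestamp, then on every instance
$$E_{[h,\mathrm{FIFO}]}\subseteq E_{\mathrm{FIFO}}\subseteq E_{[-h,\mathrm{FIFO}]},$$
where $E$ denotes the expanded set. The other 33 pairs of standard strategies remain incomparable. If improved states keep their original timestamps, as in Fukunaga's model, then all 36 pairs are incomparable even under unit costs.

The second is an average-case optimality theorem for unit costs, valid under either timestamp rule. It replaces accuracy with an assumption that plateau states with equal $h$ are interchangeable up to a likelihood ratio $\kappa$. The expected number of avoidable expansions of any low-$h$ strategy is then within a factor $\kappa$ of that of any admissible forward-search algorithm, including one designed for the distribution. The factor is tight and does not grow with depth or branching. At $\kappa=1$, A\* with low-$h$ is exactly optimal in expectation, with the final plateau included in the count.

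The third extends the improvement over FIFO to arbitrary positive costs, again with new timestamps for improved states. Given a consistent lower bound on the number of remaining steps, we construct a tie-breaker whose expanded set shrinks as the bound grows, from FIFO's set to one of minimum size. No equally informed algorithm that always returns FIFO's path can omit any state of this set.

## 2 Preliminaries and Plateau Structure

We fix the model, recall the classical bounds, and prove a lemma that underlies both unit-cost results.

### 2.1 Search model

An instance $I$ consists of a finite directed graph with positive costs $c$, a non-goal start state $s$, a set of goals of which at least one is reachable, and a real-valued heuristic $h$. Loops are allowed. Each state $v$ has an ordered successor list $L(v)$. Throughout, $h$ is consistent, zero at goals, and positive elsewhere. We write $g^*$ and $h^*$ for the optimal costs from $s$ and to a goal, and set $f^*=g^*+h$.

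We follow the conventions of Fukunaga (2026). An open state of minimum $f$ is *eligible*. If a goal is eligible, A\* selects the oldest such goal and stops, and this is not counted as an expansion. Otherwise the tie-breaker chooses an eligible state to expand. A duplicate changes the stored $g$-value and parent only if it is strictly cheaper.

There are two natural ways to treat the timestamp after such an improvement.

- With *preserved timestamps*, the state keeps its time of first insertion. This is Fukunaga's rule.
- With *renewed timestamps*, the state is treated as newly inserted. This is the effect of pushing a second queue record and ignoring the stale one.

The rules coincide when no $g$-value is ever improved, as on trees. Results that name neither rule hold under both.

### 2.2 Strategies and admissible algorithms

FIFO, LIFO, and RANDOM choose the oldest, the youngest, and a uniformly random tied state. The strategies $[h,\tau]$ and $[-h,\tau]$ first restrict to eligible states of minimum or maximum $h$, and then apply $\tau$. The nine *standard strategies* are $\tau$, $[h,\tau]$, and $[-h,\tau]$ for these three rules. We also allow other final tie-breakers $\tau$. All strategies are *online*: their choices depend only on what the search has observed and on independent random bits. We write $E_\tau$ for the expanded set and $X_\tau=|E_\tau|$.

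A *forward-search algorithm* starts with $s$ and may expand generated states in any order. An expansion reveals the successor list, together with costs, heuristic values, and goal status. The algorithm returns a path made of transitions it has observed. It is *admissible* if this path is optimal on every instance, for every outcome of its random bits. A\* with any online strategy is admissible.

### 2.3 Compulsory and avoidable expansions

Let $S_<$ and $S_=$ be the sets of non-goals with $f^*<C^*$ and $f^*=C^*$. Let $\ell^*$ be the least number of states of $S_=$ on an optimal solution path.

**Lemma 1 (Classical bounds; Dechter and Pearl, 1985; see Fukunaga, 2026, Section 2.3).** *A\* expands each state at most once, with $g=g^*$. When the minimum open $f$-value is $F$, it has expanded every non-goal with $f^*<F$. Every run satisfies $S_<\subseteq E\subseteq S_<\cup S_=$, with $E=S_<$ if $\ell^*=0$. The least expansion count of any run is $|S_<|+\ell^*$.*

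Every admissible algorithm also expands $S_<$, by the usual argument. If it skips $v\in S_<$, connect $v$ to a new goal at a cost strictly between $h(v)$ and $C^*-g^*(v)$. The algorithm sees no change and returns a suboptimal path.

For a strategy or admissible algorithm, we define the number of *avoidable expansions* as
$$W=X-|S_<|-\ell^*\ \geq 0 .$$

### 2.4 Live and dead states under unit costs

Suppose that all costs are one. For $j\geq1$, define the *bucket*
$$B_j=\{v\in S_=:h(v)=j\},$$
and let $B_0$ be the set of goals with $g^*=C^*$. All states of $B_j$ have $g^*=C^*-j$. A state of $B_j$ is *live* if it lies on an optimal solution path, and *dead* otherwise.

Since $f^*$ is nondecreasing along optimal paths, we have two facts.

- **(F1)** For $j\geq1$, a state of $B_j$ is live exactly when it has a live successor in $B_{j-1}$. Every state of $B_0$ is live.
- **(F2)** An optimal solution path meets $S_=$ in a final segment that visits $B_k,B_{k-1},\dots,B_1$, for some $k\geq\ell^*$.

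**Lemma 2 (One live state per bucket).** *Assume unit costs.*

1. *A low-$h$ run expands no state of $B_j$ for $j>\ell^*$. For $1\leq j\leq\ell^*$, it expands exactly one live state of $B_j$, and this is its last expansion in $B_j$. In particular, $W$ is the number of dead states it expands.*
2. *If $\ell^*\geq1$, a high-$h$ run expands all of $S_=\setminus B_1$.*

*Proof.* The case $\ell^*=0$ follows from Lemma 1, so let $\ell^*\geq1$. Once $S_<$ has been expanded, the first unexpanded state on any shortest path from $s$ to a state of $S_=\cup B_0$ is eligible.

Apply this to a solution path attaining $\ell^*$. At every selection on the plateau, a goal or a state with $h\leq\ell^*$ is eligible. Hence low-$h$ never enters a higher bucket.

Now suppose that a live state $v\in B_j$ has been expanded, and fix an optimal continuation from $v$. At every later selection, the first unexpanded state of this continuation is eligible, and its heuristic value is below $j$. Hence low-$h$ never returns to $B_j$. By (F2), the returned path supplies an expanded live state in each of $B_1,\dots,B_{\ell^*}$. This proves part 1.

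For part 2, suppose that $v\in B_j$ is unexpanded, with $j\geq2$. The first unexpanded state on a shortest path to $v$ is eligible and has $h\geq j$. High-$h$ therefore cannot enter $B_1$ before expanding $v$. By (F2), it must enter $B_1$ to terminate. ∎

## 3 Dominance under Unit Costs

All costs in this section are one. We show that FIFO fixes the order within each bucket, regardless of how the search alternates between buckets.

### 3.1 A common order within buckets

Call a strategy *bucket-FIFO* if each state it expands is the oldest eligible state with its heuristic value. The choice among heuristic values may be adaptive or random. FIFO, $[h,\mathrm{FIFO}]$, and $[-h,\mathrm{FIFO}]$ are all bucket-FIFO.

Let $D_t=\{v\in S_<\cup S_=:g^*(v)=t\}$. We define a linear order $\prec$ on each $D_t$ by induction, starting from $D_0=\{s\}$. For $v\in D_t$ with $t\geq1$, let $\operatorname{par}(v)$ be the $\prec$-least predecessor of $v$ in $D_{t-1}$. One exists by consistency. Order $D_t$ first by $h(v)$, then by $\operatorname{par}(v)$, and then by the position of $v$ in $L(\operatorname{par}(v))$. This order depends only on the instance.

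**Lemma 3 (Order invariance).** *With unit costs and renewed timestamps, every bucket-FIFO run expands an initial segment of each $(D_t,\prec)$, in increasing order. Each expanded state $v\neq s$ has parent pointer $\operatorname{par}(v)$.*

*Proof.* We use induction on $t$, the case $t=0$ being immediate. A state $v\in D_t$ receives its optimal $g$-value when a predecessor in $D_{t-1}$ is first expanded. By induction, this predecessor is $\operatorname{par}(v)$. At that moment $v$ also receives its final parent and, because timestamps are renewed, its final timestamp.

Suppose that $v$ is selected and that $w\prec v$ in $D_t$. If $h(w)<h(v)$, then $f^*(w)<f^*(v)$, so $w$ has already been expanded.

If $h(w)=h(v)$, then either $\operatorname{par}(w)\prec\operatorname{par}(v)$, or the two states share a parent that lists $w$ first. In both cases, $w$ received its optimal $g$-value and final timestamp before $v$ did. If $w$ were still open, it would be an older eligible state with the same heuristic value. So $w$ has already been expanded. ∎

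**Theorem 1 (The FIFO chain).** *On every unit-cost instance with renewed timestamps, all bucket-FIFO strategies $\tau$ return the same path, and*
$$E_{[h,\mathrm{FIFO}]}\subseteq E_\tau\subseteq E_{[-h,\mathrm{FIFO}]}$$
*for every outcome of their random choices.*

*Proof.* Let $p_1$ be the $\prec$-least state of $D_{C^*-1}$ with a goal successor, and let $p_{j+1}=\operatorname{par}(p_j)$. By Lemma 3, $p_1$ is the first state to generate a goal at cost $C^*$ in every bucket-FIFO run. Each run therefore returns $s,\dots,p_2,p_1$, followed by the first goal in $L(p_1)$.

If $\ell^*=0$, all expanded sets equal $S_<$. Otherwise, by (F2), $p_j$ is a live state of $B_j$ for each $j\leq\ell^*$. Lemmas 2 and 3 give
$$E_{[h,\mathrm{FIFO}]}=S_<\cup\bigcup_{j=1}^{\ell^*}\{v\in B_j:v\preceq p_j\}.\tag{1}$$
Every bucket-FIFO run expands each $p_j$, so by Lemma 3 it expands the whole set (1).

Every such run also stops immediately after expanding $p_1$, so all of them expand the same subset of $B_1$. High-$h$ expands every other state of $S_<\cup S_=$, which gives the second inclusion. ∎

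The theorem also covers A\* without goal preference, where the goal test is made on selection and $h\geq0$ may vanish at non-goals. To see this, increase every heuristic value by one, turn the old goals into non-goals, and connect each of them to one new goal. The resulting run in our model makes the same selections and stops after expanding the first old goal.

### 3.2 Classification of the standard strategies

**Theorem 2 (All dominance relations).** *Let $\sigma\neq\tau$ be standard strategies. With renewed timestamps, $\mathbb E X_\sigma\leq\mathbb E X_\tau$ holds on every unit-cost instance if and only if $\sigma$ precedes $\tau$ in the sequence*
$$[h,\mathrm{FIFO}],\quad \mathrm{FIFO},\quad [-h,\mathrm{FIFO}].$$
*With preserved timestamps, it holds for no pair. Whenever it fails, $\mathbb E X_\sigma-\mathbb E X_\tau$ is unbounded above.*

*Proof.* Start with the transitions
$$s\to x,\quad s\to a,\quad a\to y,\quad a\to b,\quad b\to z.$$
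Set $h(s)=h(a)=h(b)=1$, $h(z)=1/4$, $h(y)=3/2$, and $h(x)\in\{1,11/4\}$. Let $y$ generate a list $U_1$ of states with $h=1$, and let $x$ generate a list $U_2$ of states with $h=2$. There is one goal predecessor $p$, with $h(p)=1$. It either belongs to $U_1$ or is the only successor of a state $w\in U_2$.

The heuristic is consistent, $C^*=4$, and $S_<=\{s,x,a,y,b,z\}$. We have $f(y)=7/2$, while $f(x)$ is $2$ or $15/4$. The choice of $h(x)$ thus determines which list is generated first, for all strategies at once.

The table gives $\mathbb E W$ for six choices of the lists. Each triple refers to the low-$h$, plain, and high-$h$ versions of the rule, in that order.

| Row | $U_1$ | $U_2$ | First | FIFO | LIFO | RANDOM |
|---|---|---|---|---|---|---|
| 1 | $p$, then $M$ dead ends | empty | – | $0,0,0$ | $M,M,M$ | $\frac M2,\frac M2,\frac M2$ |
| 2 | $M$ dead ends, then $p$ | empty | – | $M,M,M$ | $0,0,0$ | $\frac M2,\frac M2,\frac M2$ |
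| 3 | $p$ | $M$ dead ends | $U_2$ | $0,M,M$ | $0,0,M$ | $0,\frac M2,M$ |
| 4 | $p$ | $M$ dead ends | $U_1$ | $0,0,M$ | $0,M,M$ | $0,\frac M2,M$ |
| 5 | $M$ dead ends | $w$ | $U_2$ | $M,M,M$ | $M,M,0$ | $M,\frac{3M}4,\frac M2$ |
| 6 | $M$ dead ends | $w$ | $U_1$ | $M,M,M$ | $M,0,0$ | $M,\frac{3M}4,\frac M2$ |

For the entries $3M/4$, a given dead end escapes expansion only if $w$ and then $p$ are both selected ahead of it, which has probability $1/4$. The instances are trees, so the table holds under both timestamp rules.

Rows 1 and 2 separate strategies with different final rules in both directions. Rows 3–6 do the same within the LIFO family and within the RANDOM family. Rows 3 and 4 show that no relation in the FIFO chain can be reversed. Together with Theorem 1, this settles renewed timestamps.

For preserved timestamps, add the transition $z\to p$ to rows 5 and 6. Since $f(z)=13/4<f(y)$, the state $p$ is inserted before all of $U_1$, with $g=4$. It becomes eligible only when $w$ improves this value to $3$, and it is then older than every dead end. The two FIFO triples become $(M,0,0)$ and $(M,M,0)$, which violate all three relations of the chain. ∎

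### 3.3 The role of FIFO

A *queue discipline* lists the $k$ tied states by age and independently chooses a position from a distribution that depends only on $k$.

**Proposition 1 (Uniqueness of FIFO).** *FIFO is the only queue discipline $\tau$ for which $\mathbb E X_{[h,\tau]}\leq\mathbb E X_{[-h,\tau]}$ on every unit-cost tree.*

*Proof.* FIFO has this property by Theorem 1. For any other $\tau$, let $k$ be the least list length at which it differs from FIFO. Let $i\geq2$ be the largest position it chooses with positive probability at that length.

In the construction of Theorem 2, take $U_1=(v_1)$ and $U_2=(w)$, with $L(w)=(v_2,\dots,v_k)$. Give every $v_j$ the heuristic value $1$. Make $v_i$ the goal predecessor and the other $v_j$ dead ends.

Low-$h$ meets only tied lists shorter than $k$ on the plateau, so $W=i-1$. High-$h$ expands $w$ and then chooses among $v_1,\dots,v_k$. If it chooses $v_i$, then $W=0$. Otherwise it chooses an earlier state and continues in FIFO order, giving $W=i-1$. Its expected count is therefore strictly smaller. ∎

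## 4 Average-Case Optimality with Exchangeable Buckets

Theorem 2 shows that no standard strategy is best on every unit-cost instance. We now give a condition on a distribution of unit-cost instances under which low-$h$ is best on average, whatever its final tie-breaker.

### 4.1 Exchanging successor lists

For $u,v\in B_j$ with $j\geq1$, let $I^{uv}$ be the instance obtained by exchanging $L(u)$ and $L(v)$.

Since $h(u)=h(v)$, the heuristic remains consistent. Since $g^*(u)=g^*(v)$, the old values of $g^*$ still increase by at most one along each transition, and each reachable state other than $s$ still has a predecessor whose value is smaller by one. The exchange therefore preserves $g^*$, and with it $C^*$, $S_<$, and all buckets.

By (F1), the exchange also preserves which states of $B_0,\dots,B_{j-1}$ are live. Within $B_j$, it swaps the statuses of $u$ and $v$ and changes no others.

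Let $\kappa\geq1$. A finitely supported distribution $\mu$ on unit-cost instances is *$\kappa$-exchangeable* if
$$\mu(I)\leq\kappa\,\mu(I^{uv})$$
for every instance $I$ and every such pair $u,v$. It is *exchangeable* if $\kappa=1$.

**Examples.** The *shuffle* of a unit-cost instance permutes the successor lists within each bucket $B_j$, $j\geq1$, uniformly and independently. It is exchangeable, however many dead ends and transpositions the instance has.

For a second example, take a random tree of bounded depth and degree, with randomly numbered states, conditioned on being solvable. Each state has one of finitely many types, which determines its heuristic value and goal status. The list of its successors' types is drawn independently from a law that depends on its own type and respects consistency. Suppose that the laws of two types with equal $h$ differ pointwise by a factor of at most $\rho$. An exchange alters two factors in the probability of the typed tree, so the distribution is $\rho^2$-exchangeable.

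In this section, expectations are over both the instance and any random choices.

### 4.2 Low-$h$ against arbitrary admissible algorithms

**Theorem 3 (Tight average-case guarantee).** *Let $\mu$ be a $\kappa$-exchangeable distribution on unit-cost instances. For every low-$h$ strategy $[h,\tau]$ and every admissible forward-search algorithm $\mathcal A$, which may depend on $\mu$,*
$$\mathbb E\,W_{[h,\tau]}\leq\kappa\,\mathbb E\,W_{\mathcal A}.$$
*For every $\kappa\geq1$, no smaller factor is valid. In particular, if $\mu$ is exchangeable, every low-$h$ strategy minimizes the expected total number of expansions among admissible forward-search algorithms.*

*Proof.* Fix the random bits of both algorithms. It suffices to prove the inequality for each such choice.

Let $P$ be the set of pairs $(I,u)$ such that $\mu(I)>0$ and $u$ is a dead state that $[h,\tau]$ expands on $I$. Define $P_{\mathcal A}$ in the same way for $\mathcal A$. Lemma 2 gives
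$$\mathbb E\,W_{[h,\tau]}=\sum_{(I,u)\in P}\mu(I).$$
Since $\mathcal A$ expands $S_<$ and at least $\ell^*$ live states,
$$\mathbb E\,W_{\mathcal A}\geq\sum_{(I,v)\in P_{\mathcal A}}\mu(I).$$
We construct an injection from $P$ to $P_{\mathcal A}$ that alters the instance by at most one exchange.

Take $(I,u)\in P$ with $u\in B_j$, and set
$$Z=\{u\}\cup\{\text{live states of }B_j\text{ in }I\}.$$
By Lemma 2, $j\leq\ell^*$, and $u$ is the first state of $Z$ that $[h,\tau]$ expands. By (F2), $\mathcal A$ also expands a state of $Z$ on $I$. Let $v$ be the first one, and map
$$(I,u)\longmapsto(I',v),\qquad I'=I^{uv},$$
where $I'=I$ if $u=v$.

The instances $I$ and $I'$ differ only in successor lists of states in $Z$. Each algorithm therefore makes the same choices on both, up to and including its first choice of a state in $Z$. In particular, $\mathcal A$ expands $v$ on $I'$. In $I'$, the state $v$ is dead, and the live states of $B_j$ are exactly $Z\setminus\{v\}$. Since $\mu(I')\geq\mu(I)/\kappa>0$, we have $(I',v)\in P_{\mathcal A}$.

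The pair $(I',v)$ determines $j=h(v)$, and hence $Z$. It then determines $u$, as the first state of $Z$ that $[h,\tau]$ expands on $I'$. Finally, $I=(I')^{uv}$. The map is thus injective, and summing $\mu(I)\leq\kappa\mu(I')$ over $P$ proves the inequality.

For tightness, let $h(s)=2$ and $L(s)=(u_1,\dots,u_{2n})$, with $h(u_i)=1$. Independently connect $u_i$ to the unique goal with probability $1/(1+\kappa)$ for $i\leq n$, and with probability $1/2$ for $i>n$. Condition on solvability. The odds in the two halves differ by the factor $\kappa$, so the distribution is $\kappa$-exchangeable.

As $n\to\infty$, the expected numbers of dead ends tried from the two ends of the list converge to the means of geometric distributions:
$$\mathbb E\,W_{[h,\mathrm{FIFO}]}\to\kappa,\qquad \mathbb E\,W_{[h,\mathrm{LIFO}]}\to1 .$$
Taking $\mathcal A$ to be A\* with $[h,\mathrm{LIFO}]$ completes the proof. ∎

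None of the other six standard strategies has such a guarantee with any finite factor. The instances in rows 3 and 4 of the table are unchanged by every exchange, so each defines an exchangeable distribution by itself. Low-$h$ has $W=0$ on both, whereas each of the other six has $\mathbb E W\geq M/2$ on at least one.

### 4.3 Extremal distributions of expansion counts

Under exact exchangeability, low-$h$ is also the tie-breaker most likely to finish within any given budget.

**Theorem 4 (Stochastic minimum and maximum).** *Let $\mu$ be an exchangeable distribution on unit-cost instances. For all online tie-breakers $\sigma,\sigma',\tau$ and every $N$,*
$$\Pr[X_{[h,\sigma]}\leq N]\ \geq\ \Pr[X_\tau\leq N]\ \geq\ \Pr[X_{[-h,\sigma']}\leq N].$$
*All low-$h$ strategies have the same count distribution. If $\lambda_j$ is the number of live states in $B_j$, then*
$$\mathbb E\,W_{[h,\sigma]}=\mathbb E\sum_{j=1}^{\ell^*}\frac{|B_j|-\lambda_j}{\lambda_j+1}.\tag{2}$$

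*Proof.* Exchanges generate all permutations within buckets, so $\mu$ is a mixture of shuffles. It suffices to consider the shuffle of one instance. If that instance has an optimal path avoiding $S_=$, so does every shuffled instance, and all counts equal $|S_<|$. Assume otherwise.

For each $j\geq1$, independently arrange the successor lists of $B_j$ in a uniformly random stack $L_{j,1},L_{j,2},\dots$. When a strategy makes its $i$th expansion in $B_j$, give the chosen state the list $L_{j,i}$. Given the history, this list is uniform among those not yet used, so every online run has the correct distribution. Run all strategies with the same stacks.

Let $R$ be the set of states eligible at plateau entry, which is the same for all runs. After $i$ expansions in $B_{j+1}$, the number of states of $B_j$ that have become eligible so far is
$$a_j(i)=\bigl|B_j\cap(R\cup L_{j+1,1}\cup\dots\cup L_{j+1,i})\bigr|.$$
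This is nondecreasing in $i$ and independent of the strategy.

Let $n_j$ and $m_j$ be the total numbers of expansions in $B_j$ made by $[h,\sigma]$ and by $\tau$. Every run stops at the first list $L_{1,i}$ that contains a goal, so $n_1=m_1$. We show by induction that $n_j\leq m_j$ for all $j$.

Suppose that $n_j\leq m_j$ but $n_{j+1}>m_{j+1}$. Just before low-$h$ makes its last expansion in $B_{j+1}$, no state of $B_1\cup\dots\cup B_j$ is eligible. It has therefore made exactly $a_j(n_{j+1}-1)$ expansions in $B_j$. It must still reach $B_1$, and eligibility passes down one bucket at a time, so at least one more expansion in $B_j$ follows. Hence
$$n_j>a_j(n_{j+1}-1)\geq a_j(m_{j+1})\geq m_j,$$
a contradiction.

High-$h$ also makes $m_1$ expansions in $B_1$, and by Lemma 2 it exhausts every higher bucket. Thus $X_{[h,\sigma]}\leq X_\tau\leq X_{[-h,\sigma']}$ in this coupling, which proves the inequalities. Applying the first one to two low-$h$ strategies, in both orders, shows that their distributions agree.

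For (2), condition on the instance up to a permutation of the lists of $B_j$. This fixes $\lambda_j$. It also fixes whether $j\leq\ell^*$, because by (F2), $\ell^*<j$ exactly when some optimal path avoids $B_j$. If $j\leq\ell^*$, then by Lemma 2 low-$h$ draws lists in uniformly random order until it finds a live one. Each dead list precedes all live lists with probability $1/(\lambda_j+1)$. Summing over dead lists and over $j$ gives (2). ∎

**Limits of the assumptions.** Theorems 1, 3, and 4 already fail with costs in $\{1,2\}$. Take the star of Fukunaga (2026) with $h(s)=3$, a goal predecessor with $h=2$ reached at cost $1$, and $M$ dead ends with $h=1$ reached at cost $2$. The last transition to the goal costs $2$. Exchanges between equal-$h$ states leave this instance unchanged, yet low-$h$ has $W=M$ and high-$h$ has $W=0$.

Exchangeability is also a real restriction. An exchange generally turns a grid into a graph that is not a grid, so Theorems 3 and 4 do not cover random grid maps. Theorem 1 does apply to unit-cost grids.

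## 5 Improving on FIFO with General Costs

We return to arbitrary positive costs, with renewed timestamps. Here $h$ no longer counts remaining steps, so we use a separate bound on that number.

### 5.1 Tie-breaking with a distance bound

Call a transition $(u,v)$ *tight* if $h(u)=c(u,v)+h(v)$. A *distance bound* is an integer-valued function $d$ that is zero at goals, positive elsewhere, and satisfies $d(u)\leq1+d(v)$ on tight transitions. It is revealed along with $h$. Three examples are:

- the trivial bound, equal to $1$ at all non-goals;
- $\lceil h/c_{\max}\rceil$, when all costs are at most $c_{\max}$;
- the exact bound $d^*(v)$, which is the least number of tight transitions from $v$ to a goal, or the number of states if no tight path exists.

Consider the first selection at which the minimum $f$-value is $F$. Every strategy has then expanded the same states, so it can replay FIFO on the known successor lists. Let $r_1,r_2,\dots$ be the eligible states, in the order of the timestamps that FIFO would have assigned.

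A *layer path* starts at some $r_i$ and follows tight transitions through non-goals with $f^*=F$. Its *address* is $(i,k_1,\dots,k_t)$, where $k_1,\dots,k_t$ are the positions used in the successor lists. Its *length* is $t$. The *best* path to a state is the shortest one, with ties resolved by the lexicographically least address. Write $\delta(v)$ and $\operatorname{addr}(v)$ for its length and address. Every prefix of a best path is itself best.

With renewed timestamps, FIFO performs breadth-first search of the layer from the queue $r_1,r_2,\dots$. It therefore expands states in increasing order of $(\delta,\operatorname{addr})$, and its parent pointers follow best paths.

The strategy $\Lambda_d$ records, for each eligible state $v$, the best layer path to $v$ whose earlier states have all been expanded. It selects the state that minimizes
$$(\text{recorded length}+d(v),\ \text{recorded address}).$$
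Comparisons are lexicographic, and a proper prefix precedes its extensions.

### 5.2 Monotonicity and optimality

**Theorem 5 (Optimal improvement of FIFO).** *Assume positive costs and renewed timestamps.*

1. *If $d\leq d'$ are distance bounds, then $E_{\Lambda_{d'}}\subseteq E_{\Lambda_d}\subseteq E_{\mathrm{FIFO}}$. Each $\Lambda_d$ expands all non-goals on FIFO's solution path and can report that path.*
2. *The strategy $\Lambda_{d^*}$ attains the minimum count $|S_<|+\ell^*$.*
3. *Suppose that a forward-search algorithm, given $h$ and $d$, returns FIFO's path for every instance and distance bound. Then it always expands every state of $E_{\Lambda_d}$.*

*Proof.* Put $K_d(v)=(\delta(v)+d(v),\operatorname{addr}(v))$. This key strictly increases along best paths, since its first component cannot decrease and the address is extended. The recorded key of an eligible state is never smaller than its key $K_d$.

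Consider the unexpanded state of least $K_d$ in the current layer. All earlier states on its best path have been expanded. It is therefore eligible, its recorded key equals $K_d$, and it is selected next. Hence $\Lambda_d$ expands each layer in increasing order of $K_d$.

In part 3, the states of $S_<$ are required by the argument after Lemma 1. The transition added there is not tight, so $d$ remains valid. This and Lemma 1 settle the case $\ell^*=0$, so assume $\ell^*\geq1$.

A run now stops after it first expands a state of $S_=$ with a tight transition to a goal. Call such states *finishing*. They all have $d=1$, so $K_d$ orders them as FIFO does. Both strategies thus finish at the same state $p$, with $\delta(p)+1=\ell^*$, and
$$E_{\Lambda_d}=S_<\cup\{v\in S_=:K_d(v)\leq(\ell^*,\operatorname{addr}(p))\}.\tag{3}$$
This set equals $E_{\mathrm{FIFO}}$ for the trivial bound and shrinks as $d$ increases. It contains the best path to $p$, and the replay supplies the earlier part of FIFO's path. This proves part 1.

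Parts 2 and 3 use one observation. Let $v\in S_=$ belong to (3) without lying on FIFO's path. Then either $\delta(v)+d(v)<\ell^*$, or equality holds and $\operatorname{addr}(v)$ is smaller than $\operatorname{addr}(p)$ without being a prefix of it. In both cases, any extension of the best path to $v$ by $d(v)-1$ steps is shorter than the best path to $p$, or has equal length and a smaller address.

For $d=d^*$, such a state has $d^*(v)\leq\ell^*$, which is less than the number of states. So some extension by $d^*(v)-1$ steps ends at a finishing state. This contradicts the choice of $p$ and proves part 2.

For part 3, suppose that the algorithm skips a state $v\in S_=$ in (3). It returns only observed transitions, so $v$ is not on FIFO's path. Attach to $v$ a new path of $d(v)$ transitions ending at a new goal, placing its first state last in $L(v)$. Give each new transition the cost $h(v)/d(v)$, and let $h$ and $d$ decrease linearly to zero along the path.

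The heuristic and the distance bound remain valid. Also $C^*$, $S_<$, and all old addresses are unchanged. By the observation, the last non-goal of the new path is a finishing state that precedes $p$ in FIFO's order. FIFO now returns a different path, while the algorithm sees no change. This is a contradiction. ∎

**Corollary 1 (The unit-cost case).** *With unit costs, renewed timestamps, and $d=\lceil h\rceil$, we have $E_{\Lambda_d}=E_{[h,\mathrm{FIFO}]}$.*

*Proof.* Assume $\ell^*\geq1$, since otherwise both sets equal $S_<$. As $d$ is constant on each bucket, $\Lambda_d$ orders each bucket as FIFO does. It expands every $p_j$, and hence the set (1).

Conversely, the path attached to $v\in S_=$ in the proof of part 3 has unit costs. By Theorem 1, $[h,\mathrm{FIFO}]$ returns FIFO's path on both the original and the modified instance. It therefore cannot skip a state of (3). ∎

## 6 Related Work

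**Comparisons of fixed strategies.** The closest work is Fukunaga (2026), from which we take the nine strategies and the buckets $B_j$. Lemma 2 adapts the descent and exhaustion arguments of that paper's Theorems 2 and 3 to plateaus with dead states. Its global low-$h$ result concerns a case in which $B_1,\dots,B_{\ell^*}$ contain no dead state. Its incomparability theorem uses non-unit costs, and so is compatible with Theorem 1. That paper also discusses work showing that duplicate handling can change expansion counts. Theorem 2 shows that the timestamp rule determines whether any dominance relation holds among the nine strategies.

**Optimal efficiency.** Dechter and Pearl (1985) established several forms of optimal efficiency for A\*, which Holte and Zilles (2019) revisited. These results leave room for tie-breaking to matter on the final plateau. Theorem 3 names a fixed rule that is optimal in total expansions under a distributional condition. Part 3 of Theorem 5 uses their method of altering an instance beyond an unexpanded state.

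**Distance estimates.** Asai and Fukunaga (2017) treat each plateau as a separate search and guide it with distance-to-go estimates. Corrêa et al. (2018) attain the minimum expansion count with an exact cost-adapted heuristic, and part 2 of Theorem 5 is a counterpart of their result. Parts 1 and 3 add guarantees for inexact estimates.

**Random search spaces.** Huyn et al. (1980) and Karp and Pearl (1983) bound expected search effort on random trees, and Asai (2026) studies greedy best-first search under heuristic noise. Zahavi et al. (2010) predict expansion counts from conditional distributions of heuristic values, a model close to our second example. For independent branching, optimal scheduling can be approached through index policies (Weiss, 1988). Theorems 3 and 4 need neither independence nor a tree.

**Proof techniques.** The injection in Theorem 3 is a switching argument, a method familiar from random graphs (McKay, 1981). The coupling in Theorem 4 follows the stack construction of Diaconis and Fulton (1991), and its conclusion resembles the least action principle for sandpiles (Fey et al., 2010).

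## 7 Discussion and Conclusions

Under unit costs, every run must find a live state in each of the buckets $B_1,\dots,B_{\ell^*}$, and low-$h$ leaves each bucket for good as soon as it has found one. Another strategy can therefore gain only by trying the states within a bucket in a better order.

Our unit-cost results limit this gain in two ways. With FIFO as the final rule and renewed timestamps, the order within a bucket cannot change, so low-$h$ dominates on every instance. With $\kappa$-exchangeable buckets, changing the order can reduce the expected avoidable work by a factor of at most $\kappa$. For general positive costs, a distance bound restores the improvement over FIFO under renewed timestamps.

We have not treated zero-cost transitions or inconsistent heuristics. It also remains open whether a weaker form of exchangeability, compatible with the reversible moves of grids and puzzles, gives a comparable guarantee.
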